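# On Concentration for Sampling without Replacement: A Proof without Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the general Bernstein-type inequality of Li, Zhu and Liu for sampling without replacement, with the same hypotheses and constants. The proof repeats one averaging step, which preserves the hypotheses, does not decrease the exponential moment, and leaves the claimed bound unchanged. Only the Cauchy–Schwarz inequality and $e^r\ge 1+r$ are needed to verify this. No entropy, log-Sobolev inequality, decoupling or Herbst argument is used.

## 1 Introduction

Samples drawn without replacement arise throughout statistics and learning theory, and they often concentrate better than independent samples. For sums, this was quantified by Serfling [18] and by Bardenet and Maillard [1]. For general functions, Bobkov [2] and El-Yaniv and Pechyony [8] obtained Gaussian tails from worst-case bounds on the effect of a swap. Li, Zhu and Liu [13, Theorem 1] replaced the worst case by the mean of a self-bounding surrogate. This paper concerns the proof of their theorem.

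The existing route has two layers. The first is a modified log-Sobolev inequality for uniformly random subsets of fixed size. It is proved by induction in [13], and by semigroup or curvature methods in [4, 9, 7, 5]. The second layer turns this inequality into a Bernstein bound, using the decoupling method of Boucheron, Lugosi and Massart [3] and two Herbst integrations, as in Maurer [14]. Shortening either layer leaves the other in place. We give an argument that needs neither.

### 1.1 Contributions and organization of the paper

**(1) An elementary proof (Section 2 and Appendix A).** We derive the theorem from three properties of one explicit update. The proof relies on no result from the literature and involves no derivative or integral.

**(2) Comparison (Sections 2.1–2.3).** We compare the proof with the known ones and identify the ideas it borrows, chiefly from Ollivier [15].

Section 3 concludes. The Appendix contains the complete proof.

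## 2 A General Inequality

Let $N\ge2$ be the population size, $m$ the sample size, and $u=N-m$. A sample without replacement consists of the first $m$ entries of a uniform permutation $\Pi\in S_N$. Write $\pi^{i,j}$ for $\pi$ with the entries in positions $i$ and $j$ exchanged, and let $r_+=\max\{r,0\}$.

**Definition 1.** *A function on $S_N$ is $(m,u)$-symmetric if its value at $\pi$ depends only on the set $\{\pi_1,\dots,\pi_m\}$. For such a function $h$, put*

$$V_\pi(h)=\sum_{i\le m}\sum_{j>m}\big(h(\pi)-h(\pi^{i,j})\big)_+^2 .$$

**Theorem 1** ([13, Theorem 1]). *Let $f$ and $g\ge0$ be $(m,u)$-symmetric, let $a\ge0$, and assume that*

$$V_\pi(f)\le g(\pi)\quad\text{and}\quad V_\pi(g)\le a^2g(\pi)\qquad\text{for all }\pi\in S_N .$$

*Then, for every $t\ge0$,*

$$\mathbb P\{f(\Pi)-\mathbb E f(\Pi)\ge t\}\le\exp\left\{\frac{-Nt^2}{4\,\mathbb E g(\Pi)+2at}\right\}.$$

If the denominator vanishes, the right side is read as $1$ for $t=0$ and as $0$ for $t>0$.

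**Remark. The idea of the proof.** By scaling and Markov's inequality, it suffices to show, for $0<a<N$, that

$$\log\mathbb E e^{f}\le \mathbb E f+\frac{\mathbb E g}{N-a}.\tag{1}$$

Let $P$ average a function over the $d=mu+1$ samples that are at most one swap away. We replace $(f,g,a)$ by

$$f'=Pf+\frac gd,\qquad g'=s\Big(Pg+\frac{ag}{d}\Big),\qquad a'=sa,\qquad\text{where } s=1-\frac{N-a}{d}.\tag{2}$$

The new triple satisfies the same hypotheses. The left side of (1) does not decrease, and the right side does not change. Under repetition, $g$ tends to zero and $f$ tends to a constant, where (1) is an equality.

### 2.1 Comparison with Known Proofs

The proof in [13] obtains the modified log-Sobolev inequality by induction on $N$. It uses the chain rule for entropy, a Hessian computation, and a two-point inequality proved by calculus. It then separates $f$ from $g$ by the variational inequality for entropy and runs a Herbst argument for $g$. After tuning a parameter to absorb the remaining entropy term, it runs a second Herbst argument for $f$. This second layer parallels [14, Lemma 12 and Proposition 16].

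The induction can be replaced by other known arguments. The shortest we know is Conforti's [7, Proposition 2.1 and Theorem 5.1]. It differentiates the entropy twice along the Bernoulli–Laplace semigroup, then applies a coupling and the joint convexity of $(v,w)\mapsto(v-w)(\log v-\log w)$. The entire second layer is still needed afterwards. The two-level inequality of Sambale and Sinulis [16] also starts from a modified log-Sobolev inequality, and it gives weaker constants here [13, Appendix A.4].

### 2.2 Merits of the Proof

**(1) No functional inequality.** The geometry of the sample space enters through connectedness and one count: exactly $(m-1)(u-1)=d-N$ swaps are disjoint from a given swap. This count produces the factor $N$ in the theorem.

**(2) One estimate for both hypotheses.** The hypotheses say that $f$ and $g/a$ both satisfy $V(h)\le g$. The update treats these two functions identically, so one application of Cauchy–Schwarz handles both. No concentration bound for $g$ is needed.

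**(3) No accumulated errors.** The right side of (1) is conserved exactly, so there is no differential inequality to solve and no series of errors to sum.

### 2.3 Technical Novelty and Comparison with [15]

The closest earlier argument is Ollivier's proof of concentration under positive coarse Ricci curvature [15, Theorem 33]. The idea of repeatedly averaging a function and adding a local variance term comes from there. That proof tracks a global Lipschitz constant, uses a variance term determined by the walk, and relies on bounded increments. Theorem 1 instead controls only downward differences, through a surrogate adapted to $f$.

Several other ingredients also have precedents:

- Following an exponential moment along a semigroup, without entropy, goes back to Ledoux [12] and, for jump processes, to Schmuckenschläger [17]; see also [10, Section 3].
- The pairing of neighbors in Lemma 1 is the standard Bernoulli–Laplace coupling. The same geometry underlies [7, 9, 11], and Lemma 1 is a one-sided, discrete-time relative of Bakry–Émery gradient estimates on the slice [11, 6].
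- The symmetrization in Lemma 2 is standard [3, 2], as is the final use of Markov's inequality.

To our knowledge, the new element is the joint update (2) of the function, the surrogate and the constant, together with its conserved quantity.

## 3 Conclusion

We proved the general inequality of [13] by iterating one averaging step. The argument also recovers the moment-generating-function bound obtained in the original proof.

**Limitation.** We simplify the proof but do not improve the constants, and we do not recover the modified log-Sobolev inequality itself. With the finer constant in [7, Theorem 5.1(ii)], the entropy route can replace $N$ by $N+2$.

## A Proof for Section 2

### A.1 Notation

We regard $(m,u)$-symmetric functions as functions of an $m$-element set $x\subseteq\{1,\dots,N\}$. The set $\{\Pi_1,\dots,\Pi_m\}$ is uniformly distributed, so $\mathbb E$ is the average over all such $x$. We assume $m,u\ge1$, since otherwise $f$ is constant and the theorem is trivial.

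For $p\in x$ and $q\notin x$, call $x^{pq}=(x\setminus\{p\})\cup\{q\}$ a *neighbor* of $x$, and write $x^{pq}\sim x$. This relation is symmetric, and any two sets are joined by a chain of neighbors. Definition 1 becomes

$$V_x(h)=\sum_{p\in x,\ q\notin x}\big(h(x)-h(x^{pq})\big)_+^2 ,$$

and $V(h)$ denotes the function $x\mapsto V_x(h)$. Let $B(x)$ consist of $x$ and its $mu$ neighbors, and put

$$d=mu+1,\qquad Ph(x)=\frac1d\sum_{z\in B(x)}h(z).$$

Each $z$ lies in exactly $d$ of the sets $B(x)$, so $\mathbb E Ph=\mathbb E h$.

Call $(f,g,a)$ *admissible* if $0<a<N$, $V(f)\le g$ and $V(g)\le a^2g$. For an admissible triple, define $s$ and $(f',g',a')$ by (2). Since $d-N=(m-1)(u-1)\ge0$, we have $0<s<1$, and hence $0<a'<a$.

### A.2 Proof of Theorem 1

Step I shows that the update preserves admissibility. Step II shows that it does not decrease $\mathbb E e^f$. Step III identifies the conserved quantity and passes to the limit.

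**Step I.** We first check that the update can be repeated.

**Lemma 1.** *If $(f,g,a)$ is admissible, then so is $(f',g',a')$.*

*Proof.* We show that, for any function $h$,

$$V(h)\le g\quad\Longrightarrow\quad V(\tilde h)\le g',\qquad\text{where }\tilde h=Ph+g/d .$$

This suffices, because $h=f$ gives $\tilde h=f'$, and $h=g/a$ gives $\tilde h=g'/a'$.

Fix $x$ and a neighbor $y=x^{pq}$. Exchanging the labels $p$ and $q$ maps $B(x)$ bijectively onto $B(y)$. It interchanges $x$ and $y$, and it fixes every set containing both or neither of $p,q$. The remaining members of $B(x)$ arise from $x$ by a swap that involves neither $p$ nor $q$. They form a family $C_{pq}$ of size $(m-1)(u-1)=d-N$, and each $z\in C_{pq}$ is mapped to its neighbor $z^{pq}$. All other terms of $Ph(x)-Ph(y)$ cancel, so

$$d\big(\tilde h(x)-\tilde h(x^{pq})\big)=\sum_{z\in C_{pq}}\big(h(z)-h(z^{pq})\big)+\big(g(x)-g(x^{pq})\big).$$

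Bound each difference on the right by its positive part. Then apply Cauchy–Schwarz with weights $1,\dots,1,a$, whose sum is $d-N+a=ds$:

$$d^2\big(\tilde h(x)-\tilde h(x^{pq})\big)_+^2\le ds\Bigg[\sum_{z\in C_{pq}}\big(h(z)-h(z^{pq})\big)_+^2+\frac1a\big(g(x)-g(x^{pq})\big)_+^2\Bigg].$$

Now sum over $p\in x$ and $q\notin x$. For a fixed $z\in B(x)$, distinct pairs $(p,q)$ with $z\in C_{pq}$ contribute distinct terms of $V_z(h)$. Therefore

$$V_x(\tilde h)\le\frac sd\Bigg[\sum_{z\in B(x)}V_z(h)+\frac{V_x(g)}{a}\Bigg]\le s\Big(Pg(x)+\frac{a\,g(x)}{d}\Big)=g'(x).\qquad\square$$

**Step II.** We next compare the exponential moments.

**Lemma 2.** *If $V(f)\le g$ and $f'=Pf+g/d$, then $\mathbb E e^{f}\le\mathbb E e^{f'}$.*

*Proof.* We use $e^\beta-e^\alpha\ge e^\alpha(\beta-\alpha)$ twice. First, combining the two orientations of each neighboring pair gives

$$\sum_x e^{f(x)}\sum_{y\sim x}\big(f(x)-f(y)\big)=\sum_x\sum_{y\sim x}\big(e^{f(x)}-e^{f(y)}\big)\big(f(x)-f(y)\big)_+\le\sum_x e^{f(x)}V_x(f).$$

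The inner sum on the left equals $d\,(f-Pf)(x)$. Since $V(f)\le g$, we obtain $\mathbb E[e^f(f-Pf)]\le\mathbb E[e^fg/d]$. Second,

$$\mathbb E e^{f'}-\mathbb E e^f\ge\mathbb E\big[e^f(f'-f)\big]=\mathbb E\big[e^f(Pf-f+g/d)\big]\ge0.\qquad\square$$

**Step III.** It remains to iterate.

**Lemma 3.** *Every admissible triple satisfies (1).*

*Proof.* Put $R=\mathbb E g/(N-a)$ and $R'=\mathbb E g'/(N-a')$. From (2),

$$\mathbb E f'=\mathbb E f+(1-s)R,\qquad \mathbb E g'=s\Big(1+\frac ad\Big)\mathbb E g,\qquad N-a'=\Big(1+\frac ad\Big)(N-a).$$

Hence

$$R'=sR\qquad\text{and}\qquad \mathbb E f'+R'=\mathbb E f+R.\tag{3}$$

By Lemma 1 the update can be repeated indefinitely. Let $f_k,g_k,a_k,R_k$ be the values after $k$ updates. Since $a_k$ decreases, the factor used in each update is at most the initial factor $s<1$. Thus $0\le R_k\le s^kR\to0$, and (3) gives $\mathbb E f_k\to\mathbb E f+R$.

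Moreover, $\mathbb E V(f_k)\le\mathbb E g_k\le NR_k\to0$, so $f_k(x)-f_k(y)\to0$ whenever $x\sim y$. The space is finite and connected, so $f_k$ converges at every point to the constant $\mathbb E f+R$. By Lemma 2,

$$\mathbb E e^f\le\lim_{k\to\infty}\mathbb E e^{f_k}=e^{\mathbb E f+R}.\qquad\square$$

*Proof of Theorem 1.* The claim is trivial if $t=0$. It is also trivial if $\mathbb E g=0$, since then $V(f)=0$ and $f$ is constant. So let $t>0$ and $\mathbb E g>0$. We may assume $a>0$: if $a=0$, the hypotheses hold for every positive $a$, and we let $a\downarrow0$ in the conclusion.

For $0<\lambda<N/a$, the triple $(\lambda f,\lambda^2g,\lambda a)$ is admissible. Lemma 3 gives

$$\log\mathbb E e^{\lambda(f-\mathbb E f)}\le\frac{\lambda^2\,\mathbb E g}{N-a\lambda}.$$

Choose $\lambda=Nt/(2\mathbb E g+at)$, which is less than $N/a$. The right side then equals $\lambda t/2$, and Markov's inequality yields

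$$\mathbb P\{f-\mathbb E f\ge t\}\le e^{-\lambda t/2}=\exp\left\{\frac{-Nt^2}{4\,\mathbb E g+2at}\right\}.\qquad\square$$
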